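# Worst-Case Error Tolerance of Minimum Error Correction for Haplotype Assembly of Polyploids

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Many haplotype assemblers minimize the minimum error correction (MEC) score or a relaxation of it. For the tensor relaxation used in AltHap, Hashemi, Zhu and Vikalo gave guarantees that require many SNPs per read. We ask how far that requirement can be weakened when the objective is minimized exactly.

**Results:** We use their model, in which a read covers each of $m$ sites independently and has error rate $p_e$. Fix the ploidy $k$, and let $s$ be the probability that the sites of a read tell all $k$ haplotypes apart. As $s\to0$, the worst-case error rate that MEC tolerates at unlimited coverage is $(1+o(1))\,3s/k$. For error rates a constant factor below this and $m\to\infty$, the worst-case coverage it needs for exact recovery is $(1+o(1))\ln m/(\sqrt{s/k}-\sqrt{p_e/3})^2$.

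Next, let a read cover on average at least $\lambda$ of the sites that distinguish any two haplotypes. For small $\lambda$, the worst-case tolerance has order $\lambda^{k-1}$. The order is $\lambda^{k-2}$ if all sites are polymorphic ($k\ge3$), and $\lambda^{\lfloor k/2\rfloor-1}$ if the genotypes are known ($k\ge4$). For well-separated haplotypes and very short reads, the order $\lambda^{k-1}$ also governs approximate recovery by the tensor relaxation.

**Conclusion:** The MEC optimum can be wrong at unlimited coverage and at an error rate exponentially small in the ploidy, although the haplotypes are distinct and identifiable.

**Keywords:** Haplotype assembly, Minimum error correction, Statistical consistency, Tensor decomposition

## Background

Haplotype assembly reconstructs the $k$ copies of a chromosome from noisy reads of unknown origin. The MEC formulation [1] selects the $k$ sequences that explain the reads with the fewest corrections. Hashemi, Zhu and Vikalo [2] relaxed it to a sparse tensor decomposition and proposed the AltHap algorithm. Their analysis assumes uniformly sampled entries and the condition

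$$C_{\rm snp}>\max\Big\{C_0\big(\mu^4k^{14}\kappa^{12}C_{\rm seq}\big)^{1/3},\ \frac{p_ek^2\kappa^6}{2C_1}\Big\}.\tag{1}$$

Here $C_{\rm snp}$ is the mean number of SNPs per read, $C_{\rm seq}$ is the coverage, and $\mu$ and $\kappa$ are the incoherence and condition number of the unfolded haplotype data. Under (1) they bound the expected MEC score by about $2p_eC_{\rm snp}$ per read. They also give a lower bound on the correct phasing rate (CPR) that approaches 1 as the number of reads grows. The first term of (1) increases with coverage, and the second is linear in the error rate. One may therefore hope that the second term alone is the true requirement.

Coverage thresholds for diploids were obtained in [3, 4]. Majidian, Kahaei and de Ridder [5] showed that MEC can fail when errors form a majority at some site. That failure disappears as coverage grows, and they left a systematic treatment of polyploids open. Schrinner et al. [6] observed that where polyploid haplotypes coincide, MEC uses a spare haplotype to absorb errors. Our examples build on their observation, and we determine how far it extends to distinct haplotypes. Alternative polyploid objectives were proposed in [6, 7].

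Outside haplotype assembly, the inconsistency of hard assignment in mixtures [8] and of parsimony in phylogenetics [9] is classical. Error-correction objectives for perfect phylogenies were recently shown to be inconsistent as well [10]. The relaxation in [2] is an instance of $k$-means with missing entries, whose limit can differ from that of complete-data $k$-means [11]. The sufficient condition for agreement in [12] requires the centers to differ in every coordinate. None of these works determines the error rate that polyploid MEC tolerates.

In this paper, we determine that rate in the worst case over haplotypes, in the model of [2]. We find the leading constant and the coverage threshold when reads rarely separate all haplotypes. We also find the exact exponent for three versions of the problem, and show that the tensor relaxation has the same limitation for very short reads. All results concern the objectives and their global optima, rather than the iterates of a particular algorithm.

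## Methods

### Problem formulation

Let $V=(V_1,\dots,V_k)$, $k\ge2$, be distinct words in $\{\mathsf A,\mathsf C,\mathsf G,\mathsf T\}^m$. Lists that differ only in order are identified. Each of $n$ independent reads is generated as follows.

1. An origin $i\in[k]$ is chosen uniformly.
2. A set $S\subseteq[m]$ includes each site independently with probability $p>0$.
3. For each $j\in S$ independently, the observed letter $y_j$ equals $V_i(j)$ with probability $1-p_e$, and equals each other letter with probability $q=p_e/3>0$.

As in [2], $C_{\rm snp}=mp$ and $C_{\rm seq}=np$. For a candidate $W$ with rows $W_1,\dots,W_k$, the cost of a read is

$$c_W=\min_l\ \#\{j\in S: y_j\ne W_l(j)\}.$$

The MEC score of $W$ is the sum of these costs. We write $L(W)=\mathbb E\,c_W$. The CPR of $W$ is the fraction of its $km$ entries that are correct under the best matching of rows.

**Definition 1** MEC is *consistent* at $V$ if $V$ is the unique minimizer of $L$. It *fails* at $V$ if $V$ is not a minimizer of $L$.

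There are finitely many candidates. Hence, almost surely for all large $n$, the MEC optimum equals $V$ in the first case and differs from $V$ in the second.

**Definition 2** A set $S$ *separates* $V$ if the restrictions $V_1|_S,\dots,V_k|_S$ are distinct, and $s(V)$ denotes the probability of this event. We call $V$ *$\delta$-separated* if any two haplotypes differ in at least $\delta m$ sites, and then write $\lambda=\delta C_{\rm snp}$.

### The star haplotypes

Let $\delta\le1/k$, with $\delta m$ a positive integer. Choose disjoint sets $P_1,\dots,P_{k-1}$ of $\delta m$ sites, called *petals*, and let $O$ be the set of remaining sites. The *center* $V_k$ is the all-$\mathsf A$ word. For $l<k$, the word $V_l$ has $\mathsf C$ on $P_l$ and $\mathsf A$ elsewhere. This *star* is $\delta$-separated, and

$$s(V)=\alpha^{k-1},\qquad \alpha=1-(1-p)^{\delta m}\le\lambda .$$

For fixed $\lambda$, $\alpha$ decreases to $1-e^{-\lambda}$ as $m\to\infty$.

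An error-free read needs the center only if it meets all $k-1$ petals. An erroneous read can profit from a spare row after a single error. The thresholds below come from comparing these two events.

### Consistency analysis of MEC

For $p_e<1/(2k)$, define

$$a=\frac{1-2kp_e}{k},\quad b=\frac{p_e}{3-4p_e},\qquad a'=\frac{1+2kp_e}{k},\quad b'=(1-\alpha)(1-2kp_e)\frac{p_e}{3}.$$

In statements with $m\to\infty$, the parameters $k,\delta,s,C_{\rm snp},p_e$ are fixed, $C_{\rm seq}=(c+o(1))\ln m$ for a constant $c>0$, and $\alpha$ stands for its limit. All proofs are in Additional file 1.

**Theorem 1** *Let $p_e<1/(2k)$.*

*(a) Suppose $s(V)\ge s$ and $b<as$. Then MEC is consistent at $V$. If also $c(\sqrt{as}-\sqrt b)^2>1$, then $V$ is the unique MEC optimum with probability tending to 1 as $m\to\infty$, uniformly over such $V$.*

*(b) Let $V$ be the star and $s=\alpha^{k-1}$. If $b'>a's$, then MEC fails at $V$. If $c\,\max\{\sqrt{a's}-\sqrt{b'},0\}^2<1$, then $V$ is not an MEC optimum with probability tending to 1 as $m\to\infty$.*

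**Remark 1** Fix $k$ and let $s,p_e\to0$. Then $a,a'\sim1/k$ and $b,b'\sim p_e/3$, so the two parts match. Over haplotypes with $s(V)\ge s$, the worst-case critical error rate and coverage are

$$p_e^*\sim\frac{3s}{k},\qquad C_{\rm seq}^*\sim\frac{\ln m}{\big(\sqrt{s/k}-\sqrt{p_e/3}\big)^2}.\tag{2}$$

The second formula holds for $p_e\le(1-\varepsilon)3s/k$ with $\varepsilon>0$ fixed. Part (a) assumes nothing about rank, conditioning or incoherence, and its requirement on the reads does not grow with coverage.

**Remark 2** By part (b), MEC fails at the star whenever

$$\frac{9\alpha^{k-1}}{k(1-\alpha)}<p_e\le\frac1{4k}.$$

For any fixed $\lambda$ and large $m$, the left side is exponentially small in $k$.

### The effect of genotype information

The star has monomorphic sites. The formulation in [2] permits these, but variant calling usually removes them, and many assemblers also receive the allele counts at each site. We therefore consider three settings.

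| Setting | Restriction | Exponent $h$ |
|---|---|---|
| Unrestricted | None | $k-1$ |
| Polymorphic | Every site of $V$ has at least two alleles | $k-2$ |
| Known genotypes | Candidates have the same allele counts as $V$ at every site | $\lfloor k/2\rfloor-1$ |

In the last setting, Definition 1 refers to minimization over the permitted candidates.

**Theorem 2** *The following hold in each setting.*

*(a) If $\lambda\le1$ and $p_e\le(\lambda/5)^h/(k^22^k)$, then MEC is consistent at every admissible $\delta$-separated $V$.*

*(b) Let $h\ge1$, $\delta\le1/k$ with $\delta m$ a positive integer, and $\lambda\le1/(2k)$. There is an admissible $\delta$-separated $V$ at which MEC fails whenever $48\lambda^h<p_e\le1/4$. With known genotypes, $V$ can be chosen with exactly two alleles at every site.*

Thus the worst-case tolerance is $\Theta_k(\lambda^h)$ as $\lambda\to0$. This includes reads that cover many SNPs, provided $\delta$ is small. The same arguments give exact thresholds for reads of a fixed size.

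**Corollary 1** *Suppose instead that $S$ is a uniformly random set of exactly $r\ge2$ sites, and that $m\ge r+k$. Put $r^*=k$ in the unrestricted setting, and $r^*=\lfloor k/2\rfloor+1$ with known genotypes.*

*(a) If $r\ge r^*$, then at every $V$, MEC is consistent for all sufficiently small $p_e$.*

*(b) If $r<r^*$, there is a $V$ at which MEC fails for every $p_e\in(0,1)$.*

*(c) If $r\ge\lfloor\log_2k\rfloor+1$ and $p_e<3/4$ is given, then the distribution of a read determines $V$.*

### Analysis of the tensor relaxation

Identify the four letters with the unit vectors of $\mathbb R^4$, and allow $W_l(j)\in[0,1]^4$. After minimizing over the read assignments, the objective of [2, Eq. (8)] has expectation per read

$$F(W)=\mathbb E\min_l\frac12\sum_{j\in S}\|y_j-W_l(j)\|^2 .$$

For integral $W$ we have $F(W)=L(W)$. The cost of a read is Lipschitz on a compact set, so limit points of the relaxed optima as $n\to\infty$ minimize $F$. We *round* $W$ by selecting a largest coordinate of each entry.

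**Theorem 3** *(a) Let $V$ be $\delta$-separated, $C_{\rm snp}\le1$ and $p_e<\delta\lambda^{k-1}/(16k5^k)$. Every $W$ with $F(W)\le2p_eC_{\rm snp}$, and in particular every minimizer of $F$, satisfies after rounding*

$$\mathrm{CPR}\ge1-8k5^k\,\frac{p_e}{\lambda^{k-1}}.$$

*(b) Fix $k\ge3$, $\delta\le1/k$ and $\tau>1$. Let $V$ be the star and $p_e=3\tau s(V)/k$. As $C_{\rm snp}\to0$, uniformly in $m$, every minimizer of $F$ satisfies after rounding*

$$\mathrm{CPR}\le1-\frac{1-(k-1)\delta}{k}+o(1).$$

**Remark 3** For $\delta=1/k$, the unfolded star is a fixed rank-$k$ matrix with every column repeated $m/k$ times. So $\kappa$ and $\mu$ stay bounded in terms of $k$ as $n\to\infty$. In part (b) we have $p_e=\Theta(C_{\rm snp}^{k-1})$, so $C_{\rm snp}$ exceeds the second term of (1) by an unbounded factor. Nevertheless, the CPR stays bounded away from 1.

The second term of (1) therefore cannot suffice on its own. At bounded $\kappa$ and $\mu$, any guarantee that the relaxed optimum has CPR tending to 1 must require $C_{\rm snp}=\Omega(p_e^{1/(k-1)})$. This does not contradict [2], where the first term of (1) excludes our examples.

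## Results and discussion

Table 1 evaluates Theorem 1 for the star with $\lambda=1/4$ and large $m$. The entries come from the inequalities of the theorem, not from simulation.

**Table 1** Error rates at which MEC is consistent or fails at unlimited coverage

| Ploidy | $s(V)$ | Consistent for | Fails for |
|---|---|---|---|
| 4 | $1.08\times10^{-2}$ | $p_e\le7.5\times10^{-3}$ | $1.3\times10^{-2}\le p_e\le1/16$ |
| 6 | $5.30\times10^{-4}$ | $p_e\le2.6\times10^{-4}$ | $3.5\times10^{-4}\le p_e\le1/24$ |
| 8 | $2.59\times10^{-5}$ | $p_e\le9.7\times10^{-6}$ | $1.3\times10^{-5}\le p_e\le1/32$ |

The two bounds are within a factor of two of each other. The hexaploid and octoploid examples fail throughout the range $10^{-3}$ to $10^{-2}$ quoted in [2] for sequencing platforms.

The cause is the objective rather than a lack of information. MEC checks whether a pattern occurs among the candidate haplotypes, but ignores how many of them carry it. Corollary 1 measures the cost of this. MEC needs a number of SNPs per read that is linear in $k$, even with known genotypes, whereas a logarithmic number identifies the haplotypes.

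Our results have three limitations. They assume uniform sampling. The constants in Theorem 2 are not matched, although the exponents are. Finally, Theorem 3(b) uses monomorphic sites and reads that cover a single site, so it does not settle the tolerance of the relaxation for longer reads.

## Conclusion

Under uniform sampling and at fixed ploidy, we determined the worst-case error rate and coverage for MEC when reads rarely separate all haplotypes. Removing monomorphic sites lowers the exponent of the tolerance by one, and supplying genotypes roughly halves it. For very short reads, the tensor relaxation does not improve the exponent. Guarantees beyond these limits require further assumptions on the haplotypes or an estimator other than the global optimum of these objectives.

## Additional file 1: Proofs

We use two standard facts.

- **Harris's inequality** [13]. If $S$ includes sites independently and $f,g$ are nondecreasing functions of $S$, then $\mathbb E fg\ge\mathbb E f\,\mathbb E g$. In particular, $S$ meets all of $D_1,\dots,D_t$ with probability at least $\prod_i(1-e^{-p|D_i|})$.
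- **The majority bound.** By Markov's inequality, at least half of a given nonempty set of observed letters are erroneous with probability at most $2p_e$.

For an integral candidate $W$, put $Z=c_W-c_V$. Count the true haplotypes that $W$ misses on $S$, and the rows of $W$ that are novel on $S$:

$$\mathrm{miss}_S=\#\{i:V_i|_S\ne W_l|_S\text{ for all }l\},\qquad \mathrm{nov}_S=\#\{l:W_l|_S\ne V_i|_S\text{ for all }i\}.$$

Both are nondecreasing in $S$. Write $\mathrm{miss}$ and $\mathrm{nov}$ for their expectations. Since the true haplotypes are distinct, $W\ne V$ implies $\mathrm{miss}>0$.

### The contribution of one read

**Lemma 1** *Let $p_e<1/(2k)$ and $q/(1-p_e)\le\theta<1$. For every $S$,*

$$\mathbb E[\theta^Z\mid S]\le1-(1-\theta)\,a\,\mathrm{miss}_S+(\theta^{-1}-1)\,b\,\mathrm{nov}_S,\tag{3}$$

$$\mathbb E[Z\mid S]\ge a\,\mathrm{miss}_S-b\,\mathrm{nov}_S.\tag{4}$$

*Proof.* Condition on $S$ and on the origin $i$. Let $X_l$ be the number of mismatches of the read with $W_l$ minus the number with $V_i$. It is a sum of independent steps $\xi$, one for each site of $S$ where $W_l$ and $V_i$ differ. A step equals $1,0,-1$ with probabilities $1-p_e,2q,q$. Since $c_V$ is at most the number of mismatches with $V_i$, we have $Z\ge\min_lX_l$.

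If $V_i$ is missed on $S$, every $X_l$ has at least one step. By the majority bound, all $X_l\ge1$ with probability at least $1-2kp_e$. Averaging over $i$ gives

$$\Pr(Z\ge1\mid S)\ge a\,\mathrm{miss}_S.$$

Let $\psi(x)=\max\{\theta^x-1,0\}$. If $Z<0$, a best row of $W$ must be novel on $S$. Therefore $\psi(Z)\le\sum_{l\text{ novel}}\psi(X_l)$.

We bound $\mathbb E\psi(X_l)$ independently of the number of steps. The condition on $\theta$ gives

$$\mathbb E\theta^\xi-1=(1-\theta)\big(q/\theta-(1-p_e)\big)\le0.$$

So $\mathbb E\psi(x+\xi)\le\psi(x)$ for every integer $x\ne0$, while $\mathbb E\psi(\xi)=q(\theta^{-1}-1)$. Hence $\mathbb E\psi(X_l)$ is at most $q(\theta^{-1}-1)$ times the expected number of visits to 0 of the infinite walk with steps $\xi$. Started at 0, this walk never returns with probability

$$(1-p_e)\Big(1-\frac q{1-p_e}\Big)=1-4q.$$

Thus $\mathbb E\psi(X_l)\le(\theta^{-1}-1)q/(1-4q)=(\theta^{-1}-1)b$.

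Now (3) follows from $\theta^Z-1\le\psi(Z)-(1-\theta)\mathbf 1\{Z\ge1\}$. Subtracting 1 in (3), dividing by $1-\theta$ and letting $\theta\to1$ gives (4). ∎

**Lemma 2** *For every $W$, $\mathrm{miss}\ge s(V)\,\mathrm{nov}$.*

*Proof.* Suppose $S$ separates $V$. The $k-\mathrm{nov}_S$ rows that are not novel match at most $k-\mathrm{nov}_S$ true haplotypes, so $\mathrm{miss}_S\ge\mathrm{nov}_S$. Hence

$$\mathrm{miss}\ge\mathbb E\big[\mathrm{nov}_S\,\mathbf 1\{S\text{ separates }V\}\big].$$

Both factors are nondecreasing in $S$, and Harris's inequality finishes the proof. ∎

### Proof of Theorem 1(a)

By (4) and Lemma 2, $L(W)-L(V)\ge(a-b/s)\,\mathrm{miss}>0$ for $W\ne V$. This proves consistency.

Put $I=(\sqrt{as}-\sqrt b)^2$ and $\theta=\sqrt{b/(as)}$. Then $1>\theta\ge b\ge q/(1-p_e)$. By (3) and Lemma 2, $\mathbb E\theta^Z\le1-I\,\mathrm{miss}/s$. Markov's inequality gives

$$\Pr\big(\mathrm{MEC}(W)\le\mathrm{MEC}(V)\big)\le\exp(-nI\,\mathrm{miss}/s).\tag{5}$$

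Choose $\gamma\in(0,1)$ with $(1-\gamma)^2cI>1$. Call $W\ne V$ *near* if, in some order, it differs from $V$ in $t\le\gamma s/p$ entries.

*Near candidates.* Let $J$ be the set of sites containing a changed entry, so that $p|J|\le\gamma s$. Fix a changed entry $(l,j)$, and consider the event that $S\cap J=\{j\}$ and $S\setminus J$ separates $V$. Its probability is at least

$$p(1-p|J|)(s-p|J|)\ge(1-\gamma)^2ps.$$

On this event $V_l$ is missed: it differs from $W_l$ at $j$, and from every other row on $S\setminus J$. For fixed $l$ these events are disjoint, so $\mathrm{miss}\ge(1-\gamma)^2tps$. There are at most $(3km)^t$ candidates with $t$ changes. Summing (5) over near candidates gives at most

$$\sum_{t\ge1}\big(3km\,e^{-(1-\gamma)^2IC_{\rm seq}}\big)^t=o(1).$$

*Other candidates.* Since $s(V)\ge s$, any two true haplotypes differ in at least $s/p$ sites. If each $V_i$ were within distance $\gamma s/(kp)$ of a row of $W$, these rows would be distinct and $W$ would be near. So some $V_i$ is farther than this from all rows. Harris's inequality gives $\mathrm{miss}\ge(1-e^{-\gamma s/k})^k$, a positive constant. There are at most $4^{km}$ candidates and $n=\Theta(m\ln m)$, so the sum of (5) over them is also $o(1)$. ∎

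### Proof of Theorem 1(b)

For $j\in O$, let $W^j$ be the star with the center's letter at $j$ changed to $\mathsf G$. Let $u_l$ be the number of mismatches between the read and $V_l$ on the petals. Define

$$E_1=\{u_k<u_l\text{ for all }l<k\}\ \subseteq\ E_2=\{u_k\le u_l\text{ for all }l<k\}.$$

Sites of $O\setminus\{j\}$ contribute equally to all rows. Therefore, for the candidate $W^j$:

- $Z=1$ exactly when $j\in S$, $y_j=\mathsf A$ and $E_1$ holds;
- $Z=-1$ exactly when $j\in S$, $y_j=\mathsf G$ and $E_2$ holds;
- $Z=0$ otherwise.

The event $E_1$ requires $S$ to meet every petal. If the origin is $l<k$, it also requires a majority of errors on $S\cap P_l$. Hence $\Pr(E_1)\le a's$.

The event $E_2$ holds if $S$ avoids the origin's petal, when it has one, and fewer than half of the letters are erroneous on each petal that $S$ meets. Hence $\Pr(E_2)\ge(1-\alpha)(1-2kp_e)$.

Put $x=(1-p_e)\Pr(E_1)\le a's$ and $z=q\Pr(E_2)\ge b'$. Then $L(W^j)-L(V)=p(x-z)$, which proves the first claim.

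For the second claim, pass to a subsequence along which $x$ and $z$ converge, and use the same letters for their limits. Both limits are positive. Condition on the origins and petal observations of all reads. With probability $1-o(1)$, the numbers $n_1,n_2$ of reads satisfying $E_1,E_2$ obey

$$n_1p(1-p_e)\sim xC_{\rm seq},\qquad n_2pq\sim zC_{\rm seq}.$$

The differences $\Delta_j=\mathrm{MEC}(W^j)-\mathrm{MEC}(V)$, $j\in O$, are now independent.

If $x<z$, then $\Pr(\Delta_j<0)\to1$ by Chebyshev's inequality. Otherwise let $u=\lceil C_{\rm seq}\sqrt{xz}\rceil$. The probability that exactly $u$ reads contribute $1$ and exactly $u+1$ contribute $-1$ is at least

$$\binom{n_1}{u}\binom{n_2-u}{u+1}\big(p(1-p_e)\big)^u(pq)^{u+1}\big(1-p(1-p_e)-pq\big)^{n_1}(1-pq)^{n_2-n_1}.$$

Here $u=\Theta(\ln m)$, $p=\Theta(1/m)$ and $n_1,n_2=\Theta(m\ln m)$. By Stirling's formula, this expression equals

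$$m^{-c(\sqrt x-\sqrt z)^2+o(1)}.$$

The hypothesis gives $c(\sqrt x-\sqrt z)^2<1$. Since $|O|\ge m/k$, some $\Delta_j$ is negative with probability $1-o(1)$. ∎

### Proof of Theorem 2(a)

**Lemma 3** *In each setting, if $\mathrm{nov}_T\ge1$ for a set $T$ of sites, then some pattern on $T$ occurs $u$ times in $V$ and $u'$ times in $W$, where $u'<u$ and $u'\le h$.*

*Proof.* The restricted multisets differ and both have size $k$. So some pattern is *deficient*, meaning that $u'<u$. Always $u\le k$. In the polymorphic setting $u\le k-1$, because $T$ is nonempty. This settles the first two settings.

With known genotypes there are at least two deficient patterns. To see this, cancel the common part of the two multisets. If only one pattern were deficient, the remainder of $V|_T$ would consist of copies of it. Equality of allele counts would force the remainder of $W|_T$ to consist of the same copies, a contradiction. Of two deficient patterns, one has $u\le\lfloor k/2\rfloor$. ∎

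Write $S=S_0\cup S_1$, where $S_0$ and $S_1$ are independent and include sites at rate $1-\sqrt{1-p}\ge p/2$. If a row is novel on $S$, at most $k$ sites witness this, one for each true haplotype. Given $S$, its sites belong to $S_0$ independently with probability at least $1/2$. Therefore

$$\Pr(\mathrm{nov}_{S_0}\ge1)\ge2^{-k}\Pr(\mathrm{nov}_S\ge1)\ge\frac{\mathrm{nov}}{k2^k}.$$

Condition on such an $S_0$ and take the pattern from Lemma 3. A row of $W$ is at distance less than $\delta m/2$ from at most one true haplotype. Since $u'<u$, some $V_i$ carrying the pattern is at distance at least $\delta m/2$ from all $u'$ rows carrying it.

The other rows already differ from $V_i$ on $S_0$. By Harris's inequality, $S_1$ distinguishes $V_i$ from the remaining $u'\le h$ rows with probability at least $(1-e^{-\lambda/4})^h\ge(\lambda/5)^h$. Thus

$$\mathrm{miss}\ge\frac{(\lambda/5)^h}{k2^k}\,\mathrm{nov}.\tag{6}$$

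The hypothesis on $p_e$ gives $a\ge1/(2k)$ and $b<p_e/2$. By (6), $b\,\mathrm{nov}<\mathrm{miss}/(2k)$ for $W\ne V$. Now (4) gives $L(W)>L(V)$. ∎

### Proof of Theorem 2(b)

In each example we change one site $j\in O$, so $|Z|\le1$. It suffices to show that, given $j\in S$, the event $Z=-1$ is more likely than $Z=1$. Note that $S$ avoids all petals with probability at least $1-k\lambda\ge1/2$.

*Unrestricted.* Use the star and $W^j$. By the description of $Z$ above, $Z=1$ has probability at most $\lambda^{k-1}$, and $Z=-1$ has probability at least $q/2=p_e/6$.

*Polymorphic.* Use a star of $k-1$ haplotypes together with the all-$\mathsf T$ word. Change the center's letter at $j$ to $\mathsf G$. The event $Z=1$ requires $S$ to meet all $k-2$ petals, so it has probability at most $\lambda^{k-2}$.

We have $Z=-1$ if the origin lies in the star, $S$ avoids the petals, $y_j=\mathsf G$, and the all-$\mathsf T$ word is no better than the center on $S\setminus\{j\}$. By the majority bound, this has probability at least $\frac23\cdot\frac12\cdot q\cdot\frac12=p_e/18$.

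*Known genotypes.* Use two stars, of $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$ haplotypes, with $k-2$ disjoint petals in total. On each petal, its owner has $\mathsf C$ and all other haplotypes have $\mathsf A$. On the remaining set $O$, the first star has $\mathsf A$ and the second has $\mathsf C$. Since $|O|\ge2\delta m$, these haplotypes are $\delta$-separated.

Exchange the letters of the two centers at $j$. This preserves the genotypes. Let $\beta>0$ be the probability that $S$ meets $O\setminus\{j\}$.

If $Z=1$, the center that lost the observed letter $y_j$ is strictly better on $S\setminus\{j\}$ than every row that now carries $y_j$. These rows are the other members of its star and the other center. So $S$ meets all petals of that star, of which there are at least $h$, and also meets $O\setminus\{j\}$. Hence $Z=1$ has probability at most $2\beta\lambda^h$.

We have $Z=-1$ if the origin lies in the second star, $S$ avoids the petals, $S$ meets $O\setminus\{j\}$ with fewer than half of those letters erroneous, and $y_j=\mathsf A$. This has probability at least $\beta q/8=\beta p_e/24$.

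In all three cases, $p_e>48\lambda^h$ gives $\mathbb EZ<0$. ∎

### Proof of Corollary 1

(a) Let $W\ne V$. We find at most $r^*$ sites on which a true haplotype is missed. In the unrestricted setting, take a $V_i$ absent from $W$ and one distinguishing site for each row.

With known genotypes, the argument of Lemma 3 with $T=[m]$ gives two true haplotypes absent from $W$. Choose a site where they differ. One of their two letters is carried by at most $\lfloor k/2\rfloor$ rows. Add one distinguishing site for each of those rows.

Thus $\mathrm{miss}>0$ for each of the finitely many $W\ne V$. Inequality (4) holds for every $S$, and $a\to1/k$ and $b\to0$ as $p_e\to0$. This proves consistency for small $p_e$.

(b) Use the first and third examples of Theorem 2(b), with petals of one site. The event $Z=1$ requires $|S|\ge r^*$, so it is impossible. The event $Z=-1$ has positive probability, through reads with $j\in S\subseteq O$.

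(c) This is the halving argument used for partial identification [14]. The error channel is invertible, so the read distribution determines the multiset $V|_T$ whenever $|T|\le r$.

Given $V'\ne V$, consider the at most $2k$ words whose multiplicities in $V$ and $V'$ differ. Repeatedly choose a site where the remaining words disagree, and keep those carrying a least frequent letter among the letters present. After at most $\lfloor\log_22k\rfloor$ steps one word remains. Its pattern on the chosen sites has different multiplicities in $V$ and $V'$. ∎

### Proof of Theorem 3(a)

Minimizers satisfy the hypothesis because $F(V)\le p_eC_{\rm snp}$. Let $\widehat W$ be the rounding of $W$. If an entry $w$ is rounded to a letter other than $v$, then

$$\tfrac12\|v-w\|^2\ge\tfrac12\big((1-w_v)^2+w_v^2\big)\ge\tfrac14.$$

Counting only error-free reads gives

$$F(W)\ge\frac1{4k}\,\mathbb E\big[(1-p_e)^{|S|}\,\mathrm{miss}_S(\widehat W)\big].$$

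Weighting by $(1-p_e)^{|S|}$ multiplies the total mass by $(1-pp_e)^m\ge1/2$, and changes the sampling rate to $p(1-p_e)/(1-pp_e)\ge p/2$. Let $\mathrm{miss}'$ be the expectation of $\mathrm{miss}_S(\widehat W)$ at rate $p/2$. By monotonicity,

$$\mathrm{miss}'\le8kF(W)\le16kp_eC_{\rm snp}.\tag{7}$$

Let $\rho m$ be the largest distance from a true haplotype to its nearest row of $\widehat W$. If $\rho\ge\delta/2$, Harris's inequality gives $\mathrm{miss}'\ge(\lambda/5)^k$. This contradicts (7) and the hypothesis on $p_e$.

So $\rho<\delta/2$. The nearest rows then form a matching, and $\mathrm{CPR}\ge1-\rho$. The haplotype attaining $\rho$ is at distance more than $\delta m/2$ from the other $k-1$ rows. Hence

$$\mathrm{miss}'\ge(1-e^{-\rho C_{\rm snp}/2})(\lambda/5)^{k-1}\ge\tfrac25\rho\,C_{\rm snp}(\lambda/5)^{k-1}.$$

Comparing with (7) proves the claim. ∎

### Proof of Theorem 3(b)

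Write $d=C_{\rm snp}$ and $N=s(V)/k$, so that $q=\tau N=\Theta(d^{k-1})$. Implicit constants depend only on $k,\delta,\tau$. Define

$$Q(w)=\frac N2\|w-\mathsf A\|^2+\frac q2\sum_{v\ne\mathsf A}\|w-v\|^2,\qquad w^*=\frac{(1,\tau,\tau,\tau)}{1+3\tau},$$

where the first coordinate corresponds to $\mathsf A$. Then

$$Q(w)=Q(w^*)+\tfrac12(N+3q)\|w-w^*\|^2.\tag{8}$$

We show that at almost every site of $O$, a minimizer has an entry close to $w^*$.

*An upper bound on the minimum.* Replace the center's entries on $O$ by $w^*$, and leave the rest of $V$ unchanged. The reads contribute as follows.

- Reads with at least two sites and an error contribute at most $p_e\mathbb E[|S|^2;|S|\ge2]=O(d^{k+1})$.
- An error-free read has cost zero unless it comes from the center and meets every petal. Such reads contribute at most $\frac12Np|O|\,\|w^*-\mathsf A\|^2$.
- Erroneous single-site reads contribute at most $2pq$ per petal site, and at most $\frac12pq\sum_{v\ne\mathsf A}\|w^*-v\|^2$ per site of $O$.

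Therefore

$$\min F\le p\big[2q(m-|O|)+|O|\,Q(w^*)\big]+O(d^{k+1})=O(d^k).\tag{9}$$

*Structure of a minimizer.* Let $W$ minimize $F$. Projecting each entry onto the probability simplex does not increase $F$. The projection has the form $w_v\mapsto\max\{w_v-t,0\}$, so a strict inequality between projected coordinates also holds between the original ones. We may therefore assume that all entries lie in the simplex. Then $\frac12\|w-v\|^2\le1$ for each entry $w$ and letter $v$.

Put $\varepsilon=d^{1/3}$. Call a set $T$ of $k-1$ sites *good* if every $V_i|_T$ is within Euclidean distance $\varepsilon$ of some $W_l|_T$. Through error-free reads, each set that is not good contributes $\Omega(p^{k-1}\varepsilon^2)$ to $F(W)$. By (9), there are only $O(\varepsilon m^{k-1})$ such sets. On a good set, distinct true patterns are approximated by distinct rows, since the patterns are at distance at least $\sqrt2$.

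A *transversal* consists of one site from each petal. It separates $V$, so on a good transversal the rows approximate the true haplotypes bijectively. Call a petal site good if it lies in a good transversal. At such a site, every entry is within $\varepsilon$ of $\mathsf A$ or $\mathsf C$.

Call $j\in O$ good if it lies in a good set consisting of $j$ and one site from each of $P_1,\dots,P_{k-2}$. There are $k-1$ distinct true patterns on this set. So $k-1$ rows have entries within $\varepsilon$ of $\mathsf A$ at $j$. Let $w_j$ be the entry of the remaining row.

Each site that is not good lies in at least $(\delta m)^{k-2}$ sets that are not good. Hence all but $O(\varepsilon m)$ sites are good.

*A matching lower bound.* We count three disjoint classes of reads, using $\frac12(\sqrt2-\varepsilon)^2\ge1-2\varepsilon$.

1. At a good petal site, single-site reads showing $\mathsf G$ or $\mathsf T$ have total probability $2pq(1-O(d))$. Each costs at least $1-2\varepsilon$.
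2. At a good $j\in O$, the single-site read showing $v\ne\mathsf A$ has probability $pq(1-O(d))$. It costs at least $\frac12\|w_j-v\|^2-2\varepsilon$.
3. Let $j\in O$ be good and let $T$ be a good transversal. On $T$, the row containing $w_j$ approximates some $V_i$, and all other rows are at distance at least $\sqrt2-\varepsilon$ from $V_i$. So the error-free read from $V_i$ on $T\cup\{j\}$ costs at least $\frac12\|w_j-\mathsf A\|^2-2\varepsilon$. Summed over $T$, these reads have probability $k^{-1}p^k(\delta m)^{k-1}(1-O(\varepsilon))\ge pN(1-O(\varepsilon))$.

Adding the three contributions gives

$$F(W)\ge p\Big[2q(m-|O|)+\sum_{j\in O\text{ good}}Q(w_j)\Big]-O(\varepsilon d^k).$$

Together with (8) and (9), this yields

$$\sum_{j\in O\text{ good}}\|w_j-w^*\|^2=O(\varepsilon m).$$

Since $\tau>1$, the $\mathsf A$-coordinate of $w^*$ is smaller than the others by a fixed amount. So at all but $O(\varepsilon m)$ sites of $O$, some entry is rounded to a letter other than $\mathsf A$. Every true haplotype has $\mathsf A$ on $O$, so these entries are wrong under every matching. As $|O|=(1-(k-1)\delta)m$, the claim follows. ∎

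## Abbreviations

CPR: Correct phasing rate; MEC: Minimum error correction; SNP: Single nucleotide polymorphism
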